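# Ontology-Mediated Queries with Few Role Inclusions: Succinctness of Rewritings and Combined Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Kikot, Kontchakov, Podolskii and Zakharyaschev classified *OWL 2 QL* ontology-mediated queries (OMQs) by ontology depth and query shape, and asked how large rewritings must be when the ontology has no role inclusions. We show that, for such ontologies of any depth and arbitrary conjunctive queries, a positive existential rewriting can be constructed in polynomial time. If the ontology has no axioms with $\bot$, the matrix of the rewriting is a conjunction of disjunctions of atoms. The threshold is sharp. With one role inclusion and infinite depth, some tree-shaped OMQs require exponential nonrecursive datalog rewritings, and some linear OMQs require superpolynomial positive existential rewritings. Combined complexity has the same threshold. Without role inclusions, OMQ answering is as hard as query evaluation for bounded-leaf, bounded-treewidth and arbitrary queries. A fixed ontology with one role inclusion makes it NP-hard for tree-shaped queries and LOGCFL-hard for linear ones.

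## 1 Introduction

### 1.1 Ontology-based data access

In ontology-based data access [15], a conjunctive query (CQ) $q$ is answered over data $\mathcal A$ in the presence of an ontology $\mathcal T$. The pair $Q=(\mathcal T,q)$ is an *ontology-mediated query* (OMQ). When $\mathcal T$ is written in *OWL 2 QL*, which is based on the *DL-Lite* logics [2, 6], the OMQ has a *rewriting*: an ordinary database query that returns the certain answers to $Q$ over any data. For example, under the axiom $A(x)\to\exists y\,R(x,y)$, the CQ $\exists y\,(R(x,y)\land R(x',y))$ has the rewriting
$$\exists y\,(R(x,y)\land R(x',y))\ \lor\ (A(x)\land x=x').$$
The usual target languages are first-order (FO) formulas, positive existential (PE) formulas and nonrecursive datalog (NDL).

### 1.2 Succinctness, complexity and role inclusions

Kikot et al. [12] proved that PE- and NDL-rewritings can be exponentially large. The blow-up disappears if the data is assumed to contain two special constants [7, 10]. We make no such assumption.

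Bienvenu et al. [3] determined how the size of rewritings and the combined complexity of OMQ answering depend on the depth of $\mathcal T$ and the shape of $q$. In their classification, polynomial PE-rewritings are guaranteed only for ontologies of depth 1 with CQs of bounded treewidth. NDL-rewritings are exponential in two regions: depth 2 with arbitrary CQs, and unbounded depth with tree-shaped CQs.

These lower bounds use a growing number of *role inclusions* $\varrho(x,y)\to\varrho'(x,y)$. For ontologies without role inclusions, which include all of *DL-Lite*$_{core}$, polynomial rewritings were announced by Kikot et al. [13], but the proof was later reported to be flawed [3]. The best upper bound we know of gives polynomial NDL-rewritings for CQs of bounded treewidth [3]. The general case is open problem (4) in the arXiv version of [3].

As for complexity, Bienvenu, Ortiz, Šimkus and Xiao [5] showed that CQs of bounded treewidth can be answered in polynomial time in *DL-Lite*$_{core}$. In full *OWL 2 QL*, there are fixed ontologies for which answering tree-shaped CQs is NP-hard and answering linear CQs is LOGCFL-hard [4].

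### 1.3 Results

We add the number of role inclusions to the classification as a third parameter. Our upper bounds hold for all *flat* ontologies, in which no role that is existentially quantified on the right-hand side of an axiom has a strictly more general role. Ontologies without role inclusions are flat. So are those whose role inclusions only declare roles to be equivalent, inverse or symmetric. A $\Pi_2$-*rewriting* is a PE-rewriting with a matrix of the form $\land\lor$.

| Ontologies (any depth, no $\bot$) | Trees with boundedly many leaves | Trees, or bounded treewidth | Arbitrary CQs |
|---|---|---|---|
| flat: rewritings | poly $\Pi_2$ | poly $\Pi_2$ | poly $\Pi_2$ |
| flat: answering | NL-complete | LOGCFL-complete | NP-complete |
| one role inclusion: PE and NDL | poly NDL, no poly PE | no poly NDL or PE | no poly NDL or PE |
| one role inclusion: poly FO iff | $\mathsf{NL/poly}\subseteq\mathsf{NC}^1$ | $\mathsf{NP/poly}\subseteq\mathsf{NC}^1$ | $\mathsf{NP/poly}\subseteq\mathsf{NC}^1$ |
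| one role inclusion: answering | LOGCFL-complete | NP-complete | NP-complete |

*Table 1. Succinctness and combined complexity. The upper bounds in the last three rows are those of [3].*

Our main result is the first row (Theorem 1). It solves the open problem and improves the bound of [3] in two ways: the restriction on treewidth is removed, and NDL is replaced by $\Pi_2$-formulas. The rewriting does not use quantified variables to guess bits. Its clauses speak only about the variables of $q$ and their immediate neighbours in the data.

The last three rows show that the bounds of [3] for ontologies of arbitrary depth are already attained with a single role inclusion (Theorems 2, 3 and 6). The ontologies used for this have infinite depth. For depth 2 and arbitrary CQs, we obtain the exponential lower bound with six role inclusions (Theorem 4).

The upper bounds start from an observation used in [3, 5, 13]: without role inclusions, the anonymous part of the canonical model is deterministic. We describe this part by reduced words, in the spirit of Stallings' foldings [16]. The new step is to show that polynomially many positive clauses express that a walk in $q$ can be lifted to the canonical model. For the lower bounds, we show that one role inclusion lets a CQ operate a nondeterministic stack.

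Section 2 contains the definitions. Section 3 develops the rewriting, and Section 4 the stack programs. Sections 5 and 6 derive the succinctness and complexity results, and Section 7 lists what remains open.

## 2 OWL 2 QL ontology-mediated queries and flat ontologies

A *role* $\varrho$ is a binary predicate $P$ or its inverse $P^-$. We identify $\varrho^-(x,y)$ with $\varrho(y,x)$. A *concept* $\tau$ is $\top$, a unary predicate, or $\exists\varrho$, which stands for $\exists y\,\varrho(x,y)$. An *ontology* $\mathcal T$ is a finite set of concept inclusions $\tau\to\tau'$, role inclusions $\varrho\to\varrho'$ and reflexivity axioms $\forall x\,\varrho(x,x)$. We write $\sqsubseteq$ for the inclusions entailed by $\mathcal T$, and call $\varrho$ *reflexive* if $\mathcal T\models\forall x\,\varrho(x,x)$. The *depth* of $\mathcal T$ is the greatest length of a chain of nulls in its canonical models [3].

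As in [3], we set aside the universal role and axioms with $\bot$; see Remark 1 for the latter. Qualified existential restrictions are abbreviations. Eliminating them introduces role inclusions, and these are counted.

We treat a CQ $q(\boldsymbol x)$ as a set of constant-free atoms. It is *connected*, *tree-shaped* or *linear* if its Gaifman graph is connected, a tree or a path, respectively. A *data instance* $\mathcal A$ is a nonempty finite set of ground atoms. It determines a structure $\mathcal I_{\mathcal A}$ on its set $\mathsf{ind}(\mathcal A)$ of individuals. A *rewriting* of $Q=(\mathcal T,q(\boldsymbol x))$ is a constant-free query $q'(\boldsymbol x)$, possibly with equality, such that
$$\mathcal T,\mathcal A\models q(\boldsymbol a)\quad\text{iff}\quad\mathcal I_{\mathcal A}\models q'(\boldsymbol a)$$
for all $\mathcal A$ and all tuples $\boldsymbol a$ from $\mathsf{ind}(\mathcal A)$.

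We use the standard facts [2, 3, 6] that $\sqsubseteq$ and reflexivity are decidable in NL, and that
$$\begin{aligned}
\mathcal T,\mathcal A\models\tau(a)\ &\text{ iff }\ \mathcal I_{\mathcal A}\models\tau'(a)\text{ for some }\tau'\sqsubseteq\tau,\\
\mathcal T,\mathcal A\models\varrho(a,b)\ &\text{ iff }\ \mathcal I_{\mathcal A}\models\varrho'(a,b)\text{ for some }\varrho'\sqsubseteq\varrho,\text{ or }a=b\text{ and }\varrho\text{ is reflexive.}
\end{aligned}\tag{1}$$

**Definition.** An ontology is *flat* if, whenever $\exists\varrho$ is the right-hand side of one of its axioms and $\varrho\sqsubseteq\varrho'$, we also have $\varrho'\sqsubseteq\varrho$. It is *reversible* if $\varrho'\sqsubseteq\varrho$ for each of its role inclusions $\varrho\to\varrho'$.

Let $\mathcal A^c$ be the set of ground atoms over $\mathsf{ind}(\mathcal A)$ entailed by $\mathcal T$ and $\mathcal A$.

**Lemma 1.** *From a flat $\mathcal T$, an $\mathsf L^{\mathsf{NL}}$-transducer can compute a reversible $\mathcal T^\circ$ such that, for all $\mathcal A$, $q$ and $\boldsymbol a$, we have $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff $\mathcal T^\circ,\mathcal A^c\models q(\boldsymbol a)$.*

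*Proof.* Drop each role inclusion whose converse is not entailed, add the converses of the others, and add a reflexivity axiom for each reflexive role. The result $\mathcal T^\circ$ follows from $\mathcal T$, which gives ($\Leftarrow$).

For ($\Rightarrow$), consider the chase of $\mathcal A^c$ by $\mathcal T^\circ$, in which nulls are created only by axioms $\tau\to\exists\varrho$. It suffices to check that it satisfies the dropped inclusions. On pairs of individuals, this holds by the definition of $\mathcal A^c$. The loops at a null are labelled by exactly the reflexive roles, and these are closed under $\sqsubseteq$. An edge created by $\tau\to\exists\varrho$ is labelled by exactly the roles equivalent to $\varrho$, and these are closed under $\sqsubseteq$ by flatness. ∎

## 3 Walk Rewriting

Throughout this section, $\mathcal T$ is reversible, and concepts and roles are taken from the signature of $Q=(\mathcal T,q)$. It is convenient to allow facts $\tau(a)$ in data instances for arbitrary concepts $\tau$.

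### 3.1 Canonical models

A *letter* is an equivalence class of non-reflexive roles under mutual inclusion. Every letter $\sigma$ has an inverse $\sigma^-$, possibly equal to $\sigma$. In $\exists\sigma$ and $\sigma(a,b)$, the letter stands for any of its members. A word is *reduced* if it has no factor $\sigma\sigma^-$. Cancelling such factors turns any word into a unique reduced word. The reduced words form a group, whose product $w\cdot w'$ is concatenation followed by cancellation. The *reduced word of a sequence of roles* is obtained by deleting the reflexive roles, replacing the others by their letters, and cancelling.

Call $\sigma$ a *loop at* $a\in\mathsf{ind}(\mathcal A)$ if $\mathcal T,\mathcal A\models\sigma(a,a)$. The loops at $a$ are closed under inverses.

We use the following variant $\mathcal M$ of the canonical model. Its elements are the individuals and the *nulls* $a\sigma_1\dots\sigma_n$, $n\ge1$, such that

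- $\sigma_1\dots\sigma_n$ is reduced;
- $\mathcal T,\mathcal A\models\exists\sigma_1(a)$, and $\sigma_1$ is not a loop at $a$;
- $\exists\sigma_i^-\sqsubseteq\exists\sigma_{i+1}$ for $1\le i<n$.

The *root* of $aw$ is $a$. The atoms over individuals that hold in $\mathcal M$ are those entailed by $\mathcal T$ and $\mathcal A$. For each null $u\sigma$, we add $\varrho(u,u\sigma)$ for $\varrho\in\sigma$, $\varrho(u\sigma,u\sigma)$ for reflexive $\varrho$, and $A(u\sigma)$ for unary predicates $A$ with $\exists\sigma^-\sqsubseteq A$.

**Lemma 2.**

1. *$\mathcal M\models\tau(a)$ iff $\mathcal T,\mathcal A\models\tau(a)$, and $\mathcal M\models\tau(u\sigma)$ iff $\exists\sigma^-\sqsubseteq\tau$.*
2. *$\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff $\mathcal M\models q(\boldsymbol a)$.*
3. *For every role $\varrho$, each element has at most one $\varrho$-successor with a given root.*

*Proof.* Only concepts $\exists\sigma'$ need attention in claim 1. At an individual $a$, such a concept is entailed iff it is witnessed by an edge to an individual or by the child $a\sigma'$. At $u\sigma$, it is witnessed by the parent if $\sigma'=\sigma^-$. Otherwise its only possible witness is $u\sigma\sigma'$, which exists iff $\exists\sigma^-\sqsubseteq\exists\sigma'$.

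By claim 1 and reversibility, $\mathcal M$ is a model of $\mathcal T$ and $\mathcal A$. It maps homomorphically into any other model: by induction on length, send $u\sigma$ to a $\sigma$-successor of the image of $u$. This gives claim 2.

Claim 3 holds because nulls are reduced words and $a\sigma$ is absent when $\sigma$ is a loop at $a$. ∎

A *clausal formula* is a conjunction of disjunctions of expressions $z=z'$, $\tau(z)$ and $\varrho(z,z')$, where $z,z'$ are variables of $q$. An *assignment* $r$ maps these variables to $\mathsf{ind}(\mathcal A)$. It satisfies $z=z'$ if $r(z)=r(z')$. It satisfies the other expressions if their images under $r$ are entailed by $\mathcal T$ and $\mathcal A$. A homomorphism $h\colon q\to\mathcal M$ is *over* $r$ if $h(z)$ has root $r(z)$ for every $z$. Our aim is to describe the existence of such homomorphisms by clausal formulas.

### 3.2 Clauses for walks

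The *requirements* of a variable $z$ are the concepts $A$ with $A(z)\in q$ and $\exists\varrho$ with $\varrho(z,z')\in q$ for some $z'$. A reduced word *meets* $\tau$ if it ends in a letter $\sigma$ with $\exists\sigma^-\sqsubseteq\tau$. The empty word $\varepsilon$ meets nothing.

A *walk* is a sequence $\pi=z_0\varrho_1z_1\dots\varrho_nz_n$, $n\ge0$, with all $\varrho_k(z_{k-1},z_k)$ in $q$. A *lift* of $\pi$ over $r$ is a sequence $u_0,\dots,u_n$ in $\mathcal M$ such that each $u_k$ has root $r(z_k)$ and satisfies the requirements of $z_k$, and $\mathcal M\models\varrho_k(u_{k-1},u_k)$ for $k\ge1$. The lift is *grounded* if $u_0$ and $u_n$ are individuals.

For $0\le i\le j\le n$, let $w_{ij}$ be the reduced word of $\varrho_{i+1}\dots\varrho_j$, and put
$$D^\sigma_{ij}=\bigvee_{i<k\le j,\ \varrho_k\in\sigma}\varrho_k(z_{k-1},z_k).$$
Let $E_k$ be the equality $z_{k-1}=z_k$ for $1\le k\le n$, and let $E_0$ and $E_{n+1}$ be empty disjunctions. The formula $\Phi_\pi$ is the conjunction of the following clauses, for $1\le k\le n$ and $0\le i\le j\le n$:

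- **(W1)** $E_k\lor\varrho_k(z_{k-1},z_k)$;
- **(W2)** $E_i\lor E_{j+1}\lor D^\sigma_{ij}$, for each letter $\sigma$ in $w_{ij}$;
- **(W3)** $E_i\lor D^\sigma_{ij}$, for each letter $\sigma$ in $w_{ij}$, if some requirement of $z_j$ is not met by $w_{ij}$;
- **(W4)** $E_i\lor\tau(z_i)\lor\dots\lor\tau(z_j)$, for each requirement $\tau$ of $z_j$ not met by $w_{ij}$.

*Example 1.* Take the CQ from Section 1.1 and $\pi=x\,R\,y\,R^-x'$. Then (W1) and (W2) are the four clauses that pair one of $x=y$ and $y=x'$ with one of $R(x,y)$ and $R(x',y)$. There are no clauses (W3). One clause (W4) is $\exists R(x)$, and the others are redundant. So $\Phi_\pi$ is equivalent to
$$\exists R(x)\land\big[(x=y\land y=x')\lor(R(x,y)\land R(x',y))\big].$$

**Lemma 3.** *An assignment $r$ satisfies $\Phi_\pi$ iff $\pi$ has a grounded lift over $r$.*

*Proof.* ($\Leftarrow$) Let $u_0,\dots,u_n$ be a grounded lift. Adjacent elements with different roots are individuals. This gives (W1). It also shows that $u_i$ is an individual if $E_i$ is false, and that $u_j$ is an individual if $E_{j+1}$ is false.

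Fix $i\le j$ with $E_i$ false, and write $u_j=bv$ with $b$ an individual. Call a step $k$, $i<k\le j$, *ground* if both $u_{k-1}$ and $u_k$ are individuals. Let $d$ be the reduced word of the roles of the ground steps. Then
$$w_{ij}=d\cdot v.$$
This follows by induction on $j$. A ground step occurs only when $v=\varepsilon$ and multiplies $d$ by its letter, any other step multiplies $v$ by its letter, and a reflexive role changes neither. Moreover, $r$ satisfies $D^\sigma_{ij}$ for every letter $\sigma$ in $d$.

If $E_{j+1}$ is false, then $v=\varepsilon$ and $w_{ij}=d$, which gives (W2).

Now let $\tau$ be a requirement of $z_j$ not met by $w_{ij}$. If $v=\varepsilon$, then $w_{ij}=d$ and $r$ satisfies $\tau(z_j)$, so (W3) and (W4) hold. Otherwise $v$ ends in some $\sigma$, and $\exists\sigma^-\sqsubseteq\tau$ by Lemma 2(1). Hence $w_{ij}$ does not end in $\sigma$, and nothing cancels in the product $d=w_{ij}\cdot v^{-1}$. So every letter of $w_{ij}$ occurs in $d$, which gives (W3). The letter $\sigma^-$ also occurs in $d$, so $\varrho_k\in\sigma^-$ for some ground step $k$. Then $r$ satisfies $\tau(z_{k-1})$, which gives (W4).

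($\Rightarrow$) Cut $\{0,\dots,n\}$ into maximal intervals on which $r(z_k)$ is constant. It suffices to find a grounded lift for each of the resulting subwalks, since (W1) supplies the edges between them.

Let $[i,l]$ be such an interval, with value $a$. Then $E_i$ and $E_{l+1}$ are false. For $i\le j\le l$, if $r$ satisfies $D^\sigma_{ij}$, then $\sigma$ is a loop at $a$. Write $w_{ij}=p_jv_j$, where $p_j$ is the longest prefix consisting of loops at $a$, and put $u_j=av_j$. We have $u_i=a$, and $u_l=a$ by (W2).

We first show that if $u_j$ belongs to $\mathcal M$, then it satisfies every requirement $\tau$ of $z_j$.

- If $w_{ij}$ does not meet $\tau$, then $u_j=a$ by (W3), and $\tau(a)$ holds by (W4).
- Otherwise $w_{ij}$ ends in some $\sigma$ with $\exists\sigma^-\sqsubseteq\tau$. Either $u_j$ is a null ending in $\sigma$, or $u_j=a$ and $\sigma$ is a loop at $a$. In both cases $u_j$ satisfies $\exists\sigma^-$, and so $\tau$.

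It remains to show, by induction on $j<l$, that $u_{j+1}$ belongs to $\mathcal M$ and is a $\varrho_{j+1}$-successor of $u_j$. If $\varrho_{j+1}$ is reflexive, then $u_{j+1}=u_j$ and we are done. Otherwise let $\sigma$ be its letter. By the previous paragraph, $u_j$ satisfies $\exists\sigma$.

- If $v_j\ne\varepsilon$, then $v_{j+1}=v_j\cdot\sigma$. So $u_{j+1}$ is the parent of $u_j$ if $v_j$ ends in $\sigma^-$. Otherwise it is the child $u_j\sigma$, which exists by Lemma 2(1).
- If $v_j=\varepsilon$ and $\sigma$ is a loop at $a$, then $u_{j+1}=a$.
- If $v_j=\varepsilon$ and $\sigma$ is not a loop at $a$, then $\sigma$ does not cancel against $p_j$. So $u_{j+1}=a\sigma$, which exists.

In each case the required edge is present. ∎

Let $q$ be connected and let $z$ be one of its variables. For each variable $y$, fix a shortest walk $\pi_y$ from $z$ to $y$. Define $\Phi_z$ as the conjunction of the $\Phi_\pi$ for the following walks $\pi$:

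- $\pi_y$, where $y$ is $z$ or an answer variable;
- for each $P(y,y')\in q$, the closed walk that follows $\pi_y$, then this atom, and then $\pi_{y'}$ backwards.

There are $O(|q|)$ such walks, each of length $O(|q|)$. So $\Phi_z$ is computable in polynomial time.

**Lemma 4.** *An assignment $r$ satisfies $\Phi_z$ iff some homomorphism $q\to\mathcal M$ over $r$ sends $z$ and all answer variables to individuals.*

*Proof.* Such a homomorphism gives grounded lifts of all the listed walks, and Lemma 3 applies.

Conversely, suppose all these walks have grounded lifts over $r$. Then every $\pi_y$ has a lift starting at $r(z)$, because it is an initial segment of a listed walk or of the reverse of a listed closed walk. By Lemma 2(3), this lift is unique. Let $h(y)$ be its last element. Then $h(y)$ satisfies the requirements of $y$, and it is an individual if $y$ is $z$ or an answer variable. By uniqueness, the grounded lift of the closed walk for $P(y,y')$ crosses this atom from $h(y)$ to $h(y')$. Thus $h$ is a homomorphism. ∎

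### 3.3 Boolean queries

Now let $q$ be connected and Boolean. No variable is known in advance to be mapped to an individual. If $r$ separates two adjacent variables, both must be mapped to individuals, and Lemma 4 applies. Constant assignments need another argument.

A *profile* is a set $X$ of concepts and letters that contains $\top$, is closed upwards under $\sqsubseteq$ on concepts, and contains $\sigma^-$ and $\exists\sigma$ whenever it contains $\sigma$. Let $\mathsf{cl}(Y)$ be the least profile containing $Y$. We regard $X$ as the one-element data instance with the facts $\tau(a)$ and $\sigma(a,a)$ for $\tau,\sigma\in X$. By (1), these are exactly the concepts and loops entailed at $a$. Let $\mathcal M_X$ be the corresponding model.

Over $X$, every clause of $\Phi_z$ that contains an equality is true. Every other clause says that one particular concept or letter belongs to $X$. Let $X_z$ be the least profile containing all these concepts and letters. By Lemma 4,
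$$\text{some homomorphism }q\to\mathcal M_X\text{ sends }z\text{ to }a\quad\text{iff}\quad X_z\subseteq X.\tag{2}$$
Let $\Delta$ be the set of concepts $\tau$ with $\mathcal T,\mathsf{cl}(\tau)\models q$. Call a profile $X$ *critical* if $\mathcal T,X\models q$ and $X\cap\Delta=\emptyset$.

**Lemma 5.** *If $X_1$ and $X_2$ are critical, then $X_z\subseteq X_1\cap X_2$ for some variable $z$.*

*Proof.* Take homomorphisms $h_t\colon q\to\mathcal M_{X_t}$, for $t=1,2$. Each has $a$ in its image. Otherwise, by connectedness, the image of $h_t$ lies in the subtree rooted at some $a\sigma$. This subtree also occurs in $\mathcal M_{\mathsf{cl}(\exists\sigma)}$, so $\exists\sigma\in X_t\cap\Delta$, a contradiction.

If $h_1(z)=h_2(z)=a$ for some $z$, we are done by (2). Suppose there is no such $z$. Take a shortest walk from a variable $y_0$ with $h_1(y_0)=a$ to a variable $y_1$ with $h_2(y_1)=a$, and let $w$ be its reduced word. By minimality, $h_1$ sends all its variables but the first to nulls, and $h_2$ sends all but the last to nulls. Hence $h_1(y_1)=aw$, $h_2(y_0)=aw^{-1}$ and $w\ne\varepsilon$. Let $\sigma$ be the first letter of $w$. Then $\sigma\notin X_1$ and $\exists\sigma\in X_1$.

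In any $\mathcal M_X$, a path that starts at $av$ and has reduced word $g$ ends at $av'$, where $v'$ is $v\cdot g$ with its longest prefix of loops removed. This is immediate by induction on the length of the path. So, for any walk from $y_0$ to a variable $y$ with reduced word $g$:

- if $g$ begins with $\sigma$, then $h_1(y)=ag$;
- otherwise $h_2(y)=aw^{-1}g$, with no cancellation, because $w^{-1}$ ends in $\sigma^-$.

For $y=y_0$, this forces $g=\varepsilon$. Therefore all walks from $y_0$ to a given $y$ have the same reduced word $g(y)$.

In both cases, $ag(y)$ is an element of $\mathcal M_{\mathsf{cl}(\exists\sigma)}$. It satisfies the same concepts as $h_1(y)$ in the first case and as $h_2(y)$ in the second. For the second case, note that the concepts true at $aw^{-1}$ are exactly those in $\mathsf{cl}(\exists\sigma)$, and that this profile contains no letters. Finally, for $\varrho(y,y')\in q$, we have $g(y')=g(y)$ if $\varrho$ is reflexive, and otherwise $g(y')$ is the product of $g(y)$ and the letter of $\varrho$.

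Thus $y\mapsto ag(y)$ is a homomorphism into $\mathcal M_{\mathsf{cl}(\exists\sigma)}$. So $\exists\sigma\in X_1\cap\Delta$, a contradiction. ∎

**Lemma 6.** *One can compute in polynomial time the set $\Delta$ and a profile $X_*$ such that, for every profile $X$,*
$$\mathcal T,X\models q\quad\text{iff}\quad X\cap\Delta\ne\emptyset\ \text{ or }\ X_*\subseteq X.$$

*Proof.* First, $\mathcal T,X\models q$ is decidable in polynomial time. By Lemma 2(3), a homomorphism $q\to\mathcal M_X$ is determined by its value on one variable. Its image lies in the subtree rooted at its shortest element, and the subtree rooted at a null depends only on the last letter of that null. So it suffices to try each variable at $a$ and at one null for each possible last letter. Such nulls are found by graph reachability. This also computes $\Delta$.

By Lemma 5 and (2), critical profiles are closed under intersection. If there are any, let $X_*$ be the least one. Again by Lemma 5 and (2), it equals some $X_z$. It can therefore be found as the least of the $X_z$ that are disjoint from $\Delta$. If there is no such $X_z$, then there are no critical profiles, and we let $X_*$ consist of all concepts and letters. In both cases $\mathcal T,X_*\models q$, and the equivalence follows. ∎

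Write $\tau^\lor=\bigvee_y\tau(y)$ and $\sigma^\lor=\bigvee_{y,y'}\sigma(y,y')$, where $y,y'$ range over the variables of $q$. Define
$$\Psi=\bigwedge_{\xi\in X_*}\Big(\xi^\lor\lor\bigvee_{\tau\in\Delta}\tau^\lor\Big)\ \land\bigwedge_{P(z,z')\in q}\big(z=z'\lor\Phi_z\big).$$
We make $\Psi$ clausal by adding $z=z'$ to each clause of $\Phi_z$.

**Lemma 7.** *$\mathcal T,\mathcal A\models q$ iff some assignment satisfies $\Psi$.*

*Proof.* For an assignment $r$, the set $X^r=\{\xi\mid r\text{ satisfies }\xi^\lor\}$ is a profile. By Lemma 6, $r$ satisfies the first conjunct of $\Psi$ iff $\mathcal T,X^r\models q$.

($\Rightarrow$) Let $h\colon q\to\mathcal M$ be a homomorphism over $r$. If $P(z,z')\in q$ and $r(z)\ne r(z')$, then $h(z)$ is an individual, and $r$ satisfies $\Phi_z$ by Lemma 4. Next, the part of $\mathcal M$ whose roots lie in the image of $r$ maps homomorphically into every model of $\mathcal T$ and $X^r$: send its individuals to $a$, and extend to nulls as in Lemma 2. Hence $\mathcal T,X^r\models q$.

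($\Leftarrow$) Let $r$ satisfy $\Psi$. If $r$ is not constant, then by connectedness it satisfies some $\Phi_z$, and Lemma 4 applies. If $r$ has the constant value $b$, then all the facts in $X^r$ are entailed about $b$. So $\mathcal T,X^r\models q$ implies $\mathcal T,\mathcal A\models q$. ∎

## 4 OMQs and Stack Programs

### 4.1 Stack programs and one role inclusion

A *symbol* is a positive integer. A *stack* is a word of symbols in which adjacent symbols are distinct, and its *top* is its last symbol. For an input $\boldsymbol\alpha\in\{0,1\}^n$, put $\alpha_0=0$. There are three kinds of instruction:

- $\langle c\rangle$ either does nothing or *toggles* $c$, that is, pops $c$ if it is on top and pushes $c$ otherwise;
- $\mathsf{top}_i(c)$, for $0\le i\le n$, checks that $c$ is on top, or that the stack is empty and $\alpha_i=1$;
- $\mathsf{empty}$ checks that the stack is empty.

We abbreviate $\mathsf{top}_0(c)$ to $\mathsf{top}(c)$ and $\langle c_1\rangle\dots\langle c_k\rangle$ to $\langle c_1\dots c_k\rangle$. The sequence $\mathsf{put}(c)=\langle c\rangle\,\mathsf{top}(c)$ pushes $c$ unless $c$ is already on top, in which case it changes nothing.

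A *stack program* is a finite rooted tree with instructions on its edges. It is *linear* if it is a single branch. It *accepts* $\boldsymbol\alpha$ if its nodes can be labelled with stacks, the root with $\varepsilon$, so that every edge is a possible execution of its instruction. Symbols are written in unary when we measure size.

We shall repeatedly use the following observation: an occurrence of $c$ stays on the stack, along with everything below it, until $\langle c\rangle$ is executed with that occurrence on top.

Let $\mathcal T_n$ consist of the role inclusion $P\to R$ and the concept inclusions
$$\top\to\exists S,\qquad\top\to\exists S^-,\qquad\top\to\exists R^-,\qquad\exists R\to\exists P,\qquad\exists P^-\to A_i\quad(0\le i\le n).$$
Let $\mathcal A_{\boldsymbol\alpha}=\{S(a,a),B(a)\}\cup\{A_i(a)\mid\alpha_i=1\}$.

**Lemma 8.** *A stack program $\Pi$ with $n$ inputs can be transformed in logarithmic space into a tree-shaped Boolean CQ $q_\Pi$ such that $\Pi$ accepts $\boldsymbol\alpha$ iff $\mathcal T_n,\mathcal A_{\boldsymbol\alpha}\models q_\Pi$. If $\Pi$ is linear, then so is $q_\Pi$.*

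*Proof.* Take the nodes of $\Pi$ as variables, and put the predicate $B$ on the root. Write $S^c$ for $c$ consecutive $S$-atoms and $S^{-c}$ for $c$ consecutive $S^-$-atoms. Translate the edges as follows:

- $\langle c\rangle$ becomes the path $S^cR^-RS^{-c}$;
- $\mathsf{top}_i(c)$ becomes the path $S^cS^{-c}$, with $A_i$ on its middle variable;
- $\mathsf{empty}$ becomes the path $SS^-$, with $B$ on its last variable.

The canonical model of $\mathcal T_n$ and $\mathcal A_{\boldsymbol\alpha}$ is the following tree, with an $S$-loop at its root $a$. The only child of $a$ is $aR^-$. The children $u\varrho$ of a null $u$ depend on its last role:

| Last role of $u$ | $R^-$ | $P$ | $S$ | $S^-$ |
|---|---|---|---|---|
| $\varrho$ | $P,R^-,S,S^-$ | $S,S^-$ | $R^-,S$ | $R^-,S^-$ |

The edge from $u$ to $u\varrho$ is labelled with $\varrho$, and also with $R$ if $\varrho=P$. The nulls ending in $P$ satisfy all the $A_i$, and the other nulls satisfy no unary predicate. This structure satisfies the axioms. It maps into every model, since each of its nulls is forced by an axiom.

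Every element has exactly one $S$-successor and one $S$-predecessor. So, for any integer $k$, we may write $uS^k$ for the element $k$ steps from $u$ along $S$. Represent stacks by elements, putting
$$[\varepsilon]=a,\qquad[wc]=\big(([w]S^c)R^-P\big)S^{-c}.$$
This is well defined. Indeed, if $w$ does not end in $c$, then $u=[w]S^c$ is $a$ when $w=\varepsilon$, and otherwise it is a null ending in $S$ or $S^-$.

For such $w$, $c$ and $u$, let $u'=[wc]S^c=uR^-P$. The only $R$-predecessor of either $u$ or $u'$ is $uR^-$, and its $R$-successors are exactly $u$ and $u'$. Hence, starting from $[w]$ or $[wc]$, the path $S^cR^-RS^{-c}$ can end precisely at $[w]$ and $[wc]$. Further, $A_i$ holds at $u'$, and it holds at $u$ iff $w=\varepsilon$ and $\alpha_i=1$. Finally, $B$ holds only at $a$, which represents only the empty stack.

Thus each path acts on representations as its instruction acts on stacks. The claim follows by induction from the root of $\Pi$. ∎

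### 4.2 Tree-shaped programs and NP

A *certificate CNF* is a CNF $\chi(\boldsymbol x,\boldsymbol y)$ in which each clause consists of one to three literals over distinct variables from $\boldsymbol y$ and at most one unnegated variable from $\boldsymbol x$. It defines the monotone function $f_\chi(\boldsymbol\alpha)=\exists\boldsymbol y\,\chi(\boldsymbol\alpha,\boldsymbol y)$. Let $\iota(j)=i$ if clause $j$ contains $x_i$, and $\iota(j)=0$ if it contains no variable from $\boldsymbol x$.

As in [13], we use a trunk to guess an assignment and one branch to check each clause. Here an extra branch is needed to make the guess consistent.

**Lemma 9.** *From a certificate CNF $\chi$, one can construct in polynomial time a stack program that accepts $\boldsymbol\alpha$ iff $f_\chi(\boldsymbol\alpha)=1$.*

*Proof.* Let $\boldsymbol y=y_1,\dots,y_m$. Use the clause numbers as symbols, together with new symbols $s_1,\dots,s_m$. Let $U_i$ and $V_i$ list the clauses containing $y_i$ and $\neg y_i$, respectively. These two lists are disjoint. Write $\overleftarrow W$ for the reverse of a list $W$.

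The trunk consists of the blocks $\mathsf{put}(s_i)\langle U_i\rangle\langle V_i\rangle$ for $i=1,\dots,m$. It can produce exactly the stacks
$$w=s_1u_1v_1\dots s_mu_mv_m,$$
where $u_i$ and $v_i$ are subsequences of $U_i$ and $V_i$. We attach two kinds of branch to its end.

The *consistency branch* consists of the blocks $\langle\overleftarrow{U_i}\rangle\langle\overleftarrow{V_i}\rangle\,\mathsf{top}(s_i)\,\langle s_i\rangle$ for $i=m,\dots,1$. If, for every $i$, one of $u_i$ and $v_i$ is empty, the branch succeeds by popping all of $w$. Suppose both are nonempty for some $i$. When block $i$ starts, $s_iu_iv_i$ is still on the stack, because for $i<m$ it is covered by $s_{i+1}$ until the preceding instruction. The last symbol of $v_i$ survives $\langle\overleftarrow{U_i}\rangle$, and then the last symbol of $u_i$ survives $\langle\overleftarrow{V_i}\rangle$. So $\mathsf{top}(s_i)$ fails.

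The *branch for clause $j$* is $\langle\overleftarrow{W_j}\rangle\,\mathsf{top}_{\iota(j)}(j)$, where $W_j$ is $s_1U_1V_1\dots s_mU_mV_m$ with all occurrences of $j$ deleted. This branch cannot push $j$. It can pop everything above the highest $j$ in $w$, or all of $w$ if $j$ is absent. So it can succeed iff $j$ occurs in $w$ or $\alpha_{\iota(j)}=1$.

Given a satisfying assignment, take $(u_i,v_i)=(U_i,\varepsilon)$ if $y_i$ is true and $(\varepsilon,V_i)$ otherwise. All the branches can then succeed. Conversely, if they all succeed, then making $y_i$ true exactly when $v_i=\varepsilon$ satisfies $\chi(\boldsymbol\alpha,\boldsymbol y)$. ∎

### 4.3 Linear programs, NL and LOGCFL

The function $\mathrm{Reach}_N$ has a variable $x_{uv}$ for each ordered pair of distinct $u,v\in\{1,\dots,N\}$. It returns 1 iff the arcs whose variables are true contain a path from $1$ to $N$.

**Lemma 10.** *$\mathrm{Reach}_N$ is computed by a linear stack program of size polynomial in $N$.*

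*Proof.* Let $g=N+1$, and define the block
$$F_{uv}=\langle g\rangle\langle u\rangle\,\mathsf{top}_{uv}(g)\ \mathsf{put}(v)\,\langle g\rangle\langle v\rangle\,\mathsf{top}(g).$$
Let $F$ be the concatenation of all these blocks. The program is
$$\mathsf{put}(1)\,\mathsf{put}(g)\ F^N\ \langle g\rangle\langle N\rangle\,\mathsf{empty}.$$
On a stack $u'g$, any block can be skipped by only pushing and popping its symbol $v$. If $\alpha_{uv}=1$, then $F_{uv}$ can also turn $ug$ into $vg$. So the program accepts whenever $N$ is reachable from $1$.

For the converse, we claim that between blocks the stack always *begins* with $u'g$ for some reachable $u'$. Consider $F_{uv}$. If its first instruction does not pop this occurrence of $g$, then nothing in the block does, since the other $\langle g\rangle$ is executed with $v$ on top. If it does, the stack becomes $u'$. The test $\mathsf{top}_{uv}(g)$ can then succeed only on the empty stack, so $u'=u$ and $\alpha_{uv}=1$. Next $v$ is pushed, and the last test forces the resulting stack to be $vg$. This proves the claim.

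The final instructions can empty such a stack only if $u'=N$. ∎

**Lemma 11.** *Acceptance for linear stack programs without inputs is LOGCFL-hard under logspace reductions.*

*Proof.* Every language in LOGCFL is recognised by a logspace-uniform family of circuits of polynomial size and logarithmic depth, with AND-gates of fan-in 2, OR-gates of unbounded fan-in and literals as inputs [17]. Given such a circuit and an input, write down the following rules:

- $G\Rightarrow G_1G_2$ for an AND-gate $G$ with inputs $G_1,G_2$, which we may assume distinct;
- $G\Rightarrow G_1$ for each input $G_1$ of an OR-gate $G$;
- $G\Rightarrow\varepsilon$ for each true literal $G$.

A gate is true iff it derives $\varepsilon$. Every derivation tree has at most $K=2^{d+1}$ nodes, where $d$ is the depth of the circuit, and $K$ is polynomial.

Use the gates and a new $g$ as symbols. For a rule $G\Rightarrow G_1\dots G_k$, $0\le k\le2$, take the block
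$$\langle g\rangle\langle G\rangle\ \mathsf{put}(G_1)\dots\mathsf{put}(G_k)\ \langle g\rangle\ \langle G_k\dots G_1\rangle\ \mathsf{top}(g).$$
Let $F$ be the concatenation of all the blocks, and let $O$ be the output gate. The program, which is computable in logarithmic space, is
$$\mathsf{put}(O)\,\mathsf{put}(g)\ F^K\ \langle g\rangle\,\mathsf{empty}.$$

Suppose $O$ is true. With $g$ on top, a block can be skipped by pushing and popping $G_1,\dots,G_k$. A block can also turn $pGg$ into $pG_1\dots G_kg$, where $G_1$ is not repeated if $p$ ends in it. In each copy of $F$, apply the first rule of a smallest derivation for the highest gate on the stack, if there is one, and skip the other blocks. This decreases the total size of the smallest derivations for the gates on the stack. After $K$ copies the stack is $g$, and the program accepts.

Suppose $O$ is false. We claim that between blocks the stack contains $g$ and has a false gate below its lowest $g$. A block with $k=0$ toggles only $g$ and a true gate, and it ends with $g$ on top, so it preserves this property. Let $k\ge1$. If the first instruction does not pop the lowest $g$, then that occurrence survives the block, as in Lemma 10. Otherwise, after $\mathsf{put}(G_k)$ the stack has no $g$ and still has a false gate, because if $G$ is false, then so is some $G_i$. The last test forces the next instruction to push $g$, which protects everything below it for the rest of the block. This proves the claim, and so the final test fails. ∎

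## 5 The Size of OMQ Rewritings

### 5.1 Rewritings for OMQs with flat ontologies

**Theorem 1.** *There is a polynomial-time algorithm that constructs a $\Pi_2$-rewriting of any OMQ with a flat ontology and an arbitrary CQ. In particular, this applies to all OMQs without role inclusions.*

*Proof.* Let $Q=(\mathcal T,q(\boldsymbol x))$. Apply Section 3 to $\mathcal T^\circ$ from Lemma 1 and to each connected component of $q$. Take $\Phi_x$ for a component with an answer variable $x$, and $\Psi$ for a Boolean component. Let $\Phi$ be the conjunction of these clausal formulas. By Lemmas 1, 2, 4 and 7, we have $\mathcal T,\mathcal A\models q(\boldsymbol a)$ iff some assignment $r$ with $r(\boldsymbol x)=\boldsymbol a$ satisfies $\Phi$ with respect to $\mathcal T^\circ$ and $\mathcal A^c$.

By Lemma 1, the expressions $\tau(z)$ and $\varrho(z,z')$ have the same truth values with respect to $\mathcal T$ and $\mathcal A$. Replace each of them by the disjunction given by (1) for $\mathcal T$. In the result, write $z=z$ for $\top(z)$, and write $\varrho(z,z'')$, with a new variable $z''$, for each occurrence of $\exists\varrho(z)$. Every clause remains a disjunction of atoms. Existentially quantifying all variables other than $\boldsymbol x$ gives the rewriting. All the steps take polynomial time. ∎

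*Remark 1.* The shape $\land\lor$ cannot be replaced by $\lor\land$. Under the axioms $B_i\to A_i$, the CQ $A_1(x)\land\dots\land A_n(x)$ needs $2^n$ disjuncts.

An axiom $\psi\to\bot$ is handled, as in [3], by adding a rewriting of the Boolean CQ $\exists\boldsymbol z\,\psi$ as a disjunct. So PE-rewritings are computable in polynomial time whenever the $\bot$-free part of the ontology is flat, although they need not be of the form $\Pi_2$.

### 5.2 Rewritings for OMQs with one role inclusion

The *primitive evaluation function* of an OMQ has one variable for each predicate. It returns the certain answer over the data instance with one individual in which exactly the chosen predicates hold. We use the following known results.

- **(F1)** A PE-, NDL- or FO-rewriting of size $s$ gives, respectively, a monotone formula, a monotone circuit or a Boolean formula of size $O(s)$ for the primitive evaluation function [3].
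- **(F2)** If $\mathsf{NP/poly}\subseteq\mathsf{NC}^1$, then all OMQs have polynomial FO-rewritings. If $\mathsf{NL/poly}\subseteq\mathsf{NC}^1$, then so do all tree-shaped OMQs with a bounded number of leaves [3].
- **(F3)** The function $\mathrm{Clique}_{N,k}$, which detects a $k$-clique in a graph on $N$ vertices, needs monotone circuits of size $2^{\Omega(\sqrt k)}$ for $k\le\frac14(N/\log N)^{2/3}$ [1]. The function $\mathrm{Reach}_N$ needs monotone formulas of size $N^{\Omega(\log N)}$ [11].

We also use the completeness of these two families for $\mathsf{NP/poly}$ and $\mathsf{NL/poly}$, respectively, under $\mathsf{NC}^1$-reductions.

The function $\mathrm{Clique}_{N,k}$ has a certificate CNF of size polynomial in $N$. For distinct $p,p'\le k$ and distinct $u,u'\le N$, take the clauses
$$y_{p1}\lor\dots\lor y_{pN},\qquad\neg y_{pu}\lor\neg y_{p'u},\qquad\neg y_{pu}\lor\neg y_{p'u'}\lor x_{\{u,u'\}},$$
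and split the long ones in the usual way, using further certificate variables.

**Theorem 2.** *There are $\delta>0$ and an infinite sequence of tree-shaped OMQs $Q$, with ontologies of infinite depth having one role inclusion, all of whose PE- and NDL-rewritings have size $2^{\Omega(|Q|^\delta)}$. Tree-shaped OMQs with one role inclusion have polynomial FO-rewritings iff $\mathsf{NP/poly}\subseteq\mathsf{NC}^1$.*

*Proof.* By Lemmas 8 and 9, $\mathrm{Clique}_{N,k}$ is obtained by fixing variables in the primitive evaluation function of a tree-shaped OMQ $(\mathcal T_n,q_\Pi)$ of size polynomial in $N$. The lower bound follows from (F1) and (F3), with $k=\lfloor\frac14(N/\log N)^{2/3}\rfloor$. By (F1), polynomial FO-rewritings would give polynomial formulas for all $\mathrm{Clique}_{N,k}$, and hence $\mathsf{NP/poly}\subseteq\mathsf{NC}^1$. The converse is (F2). ∎

**Theorem 3.** *There is an infinite sequence of linear OMQs $Q$, with ontologies of infinite depth having one role inclusion, all of whose PE-rewritings have size $|Q|^{\Omega(\log|Q|)}$. Linear OMQs with one role inclusion have polynomial FO-rewritings iff $\mathsf{NL/poly}\subseteq\mathsf{NC}^1$.*

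*Proof.* By Lemmas 8 and 10, $\mathrm{Reach}_N$ is obtained by fixing variables in the primitive evaluation function of a linear OMQ $(\mathcal T_n,q_\Pi)$ of size polynomial in $N$. Apply (F1)–(F3) as before. ∎

### 5.3 Rewritings for OMQs with ontologies of depth 2

The other exponential lower bound of [3] also holds with a constant number of role inclusions. The construction adapts the depth 2 encoding of hypergraphs from [3] so that three roles are reused throughout the query.

**Theorem 4.** *There are $\delta>0$ and an infinite sequence of OMQs $Q$, with ontologies of depth 2 having six role inclusions and with unrestricted CQs, all of whose PE- and NDL-rewritings have size $2^{\Omega(|Q|^\delta)}$. OMQs with such ontologies have polynomial FO-rewritings iff $\mathsf{NP/poly}\subseteq\mathsf{NC}^1$.*

*Proof.* As in Theorem 2, it suffices to represent $f_\chi$ by an OMQ of polynomial size, for any certificate CNF $\chi$ with $n$ inputs. For distinct $i,l\in\{1,2,3\}$ and $0\le k\le n$, take the axioms
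$$P_i\to R_l,\qquad B\to\exists P_i,\qquad\exists P_i^-\to\exists R_i^-,\qquad\exists P_i^-\to C_l,\qquad\exists P_i^-\to A_k.$$
This ontology has six role inclusions and depth 2.

Let the data consist of $B(a)$, the three atoms $R_i(a,a)$, and the $A_k(a)$ with $\alpha_k=1$. The canonical model has the nulls $c_i=aP_i$ and $d_i=c_iR_i^-$. The relation $R_i$ consists of $(a,a)$, $(d_i,c_i)$ and the pairs $(a,c_l)$ with $l\ne i$. Hence
$$\mathsf{Same}_i(u,v)=\exists z\,(R_i(z,u)\land R_i(z,v))$$
holds iff $u,v\in\{a,c_1,c_2,c_3\}$ and either both or neither of them equal $c_i$. For $i\ne l$ and $u,v$ in this set, the CQ
$$\mathsf{Excl}_{il}(u,v)=\exists z\,(\mathsf{Same}_i(u,z)\land\mathsf{Same}_l(z,v))$$
therefore holds iff $(u,v)\ne(c_i,c_l)$. For $l\in\{1,2\}$ and $v\in\{c_1,c_2\}$, the condition $(u,v)\ne(c_l,c_l)$ is expressed by
$$\mathsf{Excl}_{ll}(u,v)=\exists z\,(\mathsf{Same}_{3-l}(v,z)\land C_l(z)\land\mathsf{Excl}_{l3}(u,z)).$$
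Indeed, the first two conjuncts force $z=c_3$ if $v=c_l$, and $z=c_{3-l}$ otherwise.

By repeating literals, assume that each clause has exactly three certificate literals. The Boolean CQ for $\chi$ has the following conjuncts:

- $C_3(t_y)$ for each certificate variable $y$, so that $t_y$ is $c_1$ (true) or $c_2$ (false);
- $A_{\iota(j)}(p_j)$ for each clause $j$, so that $p_j$ is some $c_i$, or else $p_j=a$ and $\alpha_{\iota(j)}=1$;
- $\mathsf{Excl}_{il}(p_j,t_y)$ whenever the $i$th literal of clause $j$ is over $y$ and is false for the value $c_l$.

Given the values of the $t_y$, a suitable value for $p_j$ exists iff clause $j$ is satisfied. So the CQ holds iff $f_\chi(\boldsymbol\alpha)=1$. ∎

## 6 Combined Complexity of OMQ Answering

### 6.1 OMQs with flat ontologies

The idea of extending the data by polynomially many nulls that depend on the query is due to [5]. With reduced words, it can be carried out by an $\mathsf L^{\mathsf{NL}}$-transducer.

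**Theorem 5.** *For flat ontologies of arbitrary depth, OMQ answering is NL-complete for tree-shaped CQs with at most $\ell$ leaves, LOGCFL-complete for CQs of treewidth at most $t$, and NP-complete for arbitrary CQs. Here $\ell\ge2$ and $t\ge1$ are fixed.*

*Proof.* These are the complexities of evaluating the respective CQs without an ontology [3, 8], which gives the lower bounds. All three classes are closed under $\mathsf L^{\mathsf{NL}}$-reductions; for LOGCFL, see [9]. So it suffices to compute, by such a transducer, a finite structure over which $q$ returns the certain answers from $\mathsf{ind}(\mathcal A)$. By Lemma 1, we may assume that $\mathcal T$ is reversible.

For each letter $\sigma$ that ends some null of $\mathcal M$, add a new individual $c_\sigma$ with the fact $\exists\sigma^-(c_\sigma)$. These letters are found by reachability. The model $\mathcal M'$ for the extended data contains $\mathcal M$ and maps homomorphically into it, fixing $\mathsf{ind}(\mathcal A)$. So the answers are unchanged. Suppose a component of $q$ is mapped entirely to nulls of $\mathcal M$, with shortest image $u\sigma$. Then it can be moved to the tree of $c_\sigma$, with $u\sigma$ going to $c_\sigma$. We may thus restrict attention to homomorphisms into $\mathcal M'$ that send some variable of every component to an individual.

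For each ordered pair of variables in the same component, fix the lexicographically least shortest walk between them. It is computable with an NL-oracle. Let $W$ be the set of reduced words of the suffixes of these walks, including $\varepsilon$. Suppose $z$ is sent to an individual and $y$, in the same component, to $bv$. Then $v\in W$, since $v$ is the reduced word of the part of the walk from $z$ to $y$ after the last variable sent to an individual. So the substructure of $\mathcal M'$ on the elements $bv$ with $v\in W$ is as required. Given $W$, its elements and atoms can be listed with an NL-oracle.

It remains to compute reduced words in logarithmic space. The fixed group $\langle s,e\mid s^2=1\rangle$ is virtually free, hence linear over $\mathbb Q$, so its word problem is in $\mathsf L$ [14]. The conjugates $s_i=e^ise^{-i}$ generate a free product of groups of order 2. Number the pairs $\{\sigma,\sigma^-\}$. Send a representative of the $i$th pair to $s_{2i}$ if $\sigma=\sigma^-$, and to $s_{2i}s_{2i+1}$ otherwise. This is an embedding, so we can test in logarithmic space whether a word cancels to $\varepsilon$. To reduce a word, skip its longest prefix that cancels to $\varepsilon$, output the next letter, and repeat on the remainder. ∎

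### 6.2 OMQs with one role inclusion

**Theorem 6.** *For the fixed ontology $\mathcal T_0$, which has six axioms, one role inclusion and infinite depth, OMQ answering is NP-complete for tree-shaped CQs and LOGCFL-complete for linear CQs. Hardness holds over the fixed data instance $\{S(a,a),B(a)\}$.*

*Proof.* For the upper bounds, see [3]. A certificate CNF without inputs is an instance of 3SAT, so NP-hardness follows from Lemmas 8 and 9. LOGCFL-hardness follows from Lemmas 8 and 11. ∎

## 7 Conclusions and open problems

Without role inclusions, neither the depth of the ontology nor the shape of the query prevents the efficient construction of PE-rewritings. With one role inclusion and unrestricted depth, the succinctness bounds of [3] for arbitrary depth all return. Six role inclusions suffice for both regions in which NDL-rewritings are exponential.

For combined complexity, the classification by depth and query shape is now known for every bound $k$ on the number of role inclusions. For $k=0$ it is given by Theorem 5. For $k\ge1$ it coincides with that of [3]: Theorem 6 gives the lower bounds for arbitrary depth, and those for bounded depth are inherited from CQ evaluation.

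The succinctness classification is not complete for ontologies of finite depth, and we leave the following questions open.

1. Do OMQs have polynomial PE-rewritings when the depth, the treewidth and the number of role inclusions are all bounded?
2. Can one role inclusion force superpolynomial rewritings for ontologies of finite depth? What is the least number that can replace six in Theorem 4?
3. The rewriting of Theorem 1 contains many redundant clauses. What is the best possible degree of the polynomial?
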